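# Noise-Free Planning with Grid-Symmetric Motion Primitives on Fine Occupancy Grids: Lattice or Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract**—In this paper, we study when a robot with finitely many motion primitives can decide whether its goal is reachable on a bounded planar occupancy grid. The planner POMCP++ of Sun, Schlotfeldt, Pappas and Kumar poses this noise-free problem in its rollouts. We prove a dichotomy for primitive sets that have the symmetries of the grid, contain a straight step, and can turn in place to each of their finitely many headings. If the displacements generate a lattice, the problem is solvable in polynomial time. Otherwise it is undecidable at every sufficiently small fixed cell size that divides the step. Both primitive sets in the POMCP++ experiments fall in the second case. For them, the result holds whether collisions are tested after each action or along the whole path. The construction needs neither contact with obstacles nor a special initial position, and it survives an uncertain start and noisy LIDAR. With exact actuation, the optimal success probability cannot be approximated. In the limit of small actuation noise, the number of actions needed has no computable bound in the size of the map.

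## I. Introduction

Many planners make a robot's action space finite by selecting a few motion primitives. There are two common ways to select them.

- *Sampling the states.* The primitives are designed to connect the points of a state lattice [2]. A bounded map then contains finitely many reachable poses, and graph search is complete.
- *Sampling the controls.* A few velocity commands are each held for a fixed time. The reachable positions may then be dense, even for a robot that only takes unit steps and turns by $45^\circ$.

Sun *et al.* [1] take the second approach. Their algorithm, POMCP++, navigates a ground vehicle with a LIDAR using six primitives. To evaluate a leaf of its search tree, it draws a pose from the belief and calls A\* for a noise-free plan to the goal. They report that constructing rollouts and simulating the system take most of the planning time, and they leave efficiency as a direction for future work. Their experiments measure success rate, while their theory concerns the asymptotic bias of the value estimates.

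Two improvements suggest themselves. One is a rollout planner that always terminates and finds a plan whenever one exists. The other is a guarantee on the success rate within a number of actions determined by the size of the map. Both look plausible, since the robot is a point, the map is a finite bitmap, and each action merely translates the position. We show that neither is possible on fine grids.

**Contributions:** Our results concern *grid-symmetric* primitive sets, defined in Sec. III.

- We prove that the noise-free rollout problem is polynomial if the primitives generate a lattice. For every other grid-symmetric set, it is undecidable at each sufficiently small fixed cell size that divides the step. Only the map and the goal are inputs.
- For the same non-lattice sets and cell sizes, we extend the lower bound to an uncertain start and the beam model of [1], provided one beam faces forward and reaches beyond three cells. With exact actuation, it is undecidable whether the optimal success probability is $0$ or $1$. No computable timeout is adequate uniformly over small noise levels.
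- As the main tool, we show that two bounded real registers can simulate any two-counter machine using only additions of constants and strict sign tests. The constants are generated by any two incommensurable lengths. No assumption is made on their ratio beyond irrationality.

## II. Related Work

Two communities have studied the limits of such reachability problems, and we review them in turn.

In robotics, the classical problems are hard but decidable. Reif [3] proves PSPACE-hardness of the generalized mover's problem, and Canny [4] gives a singly exponential algorithm. Fortune and Wilfong [5] decide the existence of a bounded-curvature path among polygons. Cheng *et al.* [6] ask whether planning under differential constraints is decidable, and settle cases with finitely parametrized controls. Bicchi *et al.* [7] study when quantized controls produce discrete or dense reachable sets. Our dichotomy shows that, for grid-symmetric primitives among obstacles, this distinction also determines decidability.

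For POMDPs with continuous measurements, Lim *et al.* [8] and Kong and Indelman [9] give convergence guarantees at a bounded planning depth. Our results concern how large that depth must be. Madani *et al.* [10] prove undecidability for general POMDPs, where the reduction is free to choose the transition probabilities. Here the robot and its sensor are fixed.

In the verification and dynamics literature, planar piecewise affine maps simulate Turing machines by expanding and contracting coordinates [11]. Miranda and Ramos [12] obtain such operations from the curved walls of a billiard table. A robot with motion primitives cannot rescale its position. Krishna *et al.* [13] prove undecidability of a reach-avoid problem for constant-rate multi-mode systems, in which the system is part of the input.

The closest earlier idea is due to Miller [14], who proves undecidability for timed automata with irrational constants. His simulation stores counters in bounded clocks and reads them with exact equality tests. A robot in an open free space has no such test, since a plan that works from one position also works from all nearby positions. Henzinger and Raskin [15] avoid equality tests for hybrid automata, using resets and additional variables that our robot also lacks. We instead store the counters as two nested scales of the Euclidean algorithm.

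The link between that algorithm and return maps of a rotation is classical, and is the simplest case of Rauzy induction [16]. Rauzy induction also appears in a recent undecidability proof for parametric timed automata [17]. We handle the robot's ability to move backward by an argument that goes back to Post [18].

## III. Problem Formulation

### A. Motion Model

We use the unicycle model of [1]. The pose is $(p,\theta)$, with $p\in\mathbb R^2\cong\mathbb C$. An action $(v,\omega,\tau)$ adds $\omega\tau$ to the heading and moves the robot along the *trace*

$$p+\int_0^s v\,e^{i(\theta+\omega s')}\,ds',\qquad 0\le s\le\tau. \tag{1}$$

At each action, $v$ and $\omega$ are perturbed by independent centered Gaussians. Their standard deviations are $\sigma$ times fixed constants that depend on the action. The case $\sigma=0$ is exact actuation. The initial heading is $0$.

A finite primitive set $\mathcal A$ is *grid-symmetric* if the following hold for some positive multiple $q$ of $4$:

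1. Every angle $\omega\tau$ is a multiple of $2\pi/q$, and $\mathcal A$ contains a turn in place by $2\pi/q$.
2. $\mathcal A$ is closed under $\omega\mapsto-\omega$.
3. $\mathcal A$ contains a straight step. We take its length as the unit.

Let $D$ be the finite set of nonzero displacements of these primitives at the $q$ headings. It contains $(1,0)$ and is invariant under the eight symmetries of the square. By turning first, the robot can make any displacement in $D$. The group generated by $D$ contains $\mathbb Z^2$, so it is a lattice exactly when $D\subset\mathbb Q^2$.

The main examples are the sets of six primitives

$$\mathcal A_q=\{0,1\}\times\{-2\pi/q,\ 0,\ 2\pi/q\}\times\{1\},\qquad q=4,8,12,\dots$$

Up to units, [1] uses $\mathcal A_8$ on its simulated maps and $\mathcal A_{12}$ in its hallway. No $\mathcal A_q$ generates a lattice. For $q\ge8$, the number $\cos(2\pi/q)$ is irrational. For $q=4$, an arc has displacement $(2/\pi,2/\pi)$.

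A map is a finite bitmap with cells of side $h$, where $1/h$ is an integer. Occupied cells are closed, and everything outside the bitmap is occupied. The free space is therefore open. A noise-free plan is *feasible* if the position after every action is free, which is the collision test in [1]. It is *strongly feasible* if all its traces are free. The *start cell* is $[0,h]^2$.

### B. Measurement Model

We use the beam model of [1], [19]. Given the true range $z^*$, a reading is drawn from a mixture of four components:

- a Gaussian centered at $z^*$ and truncated to $[0,z_{\max}]$;
- an exponential truncated to $[0,z^*]$;
- an atom at $z_{\max}$;
- a uniform distribution on $[0,z_{\max}]$.

Readings are independent given the poses. We assume that the Gaussian has positive weight, that one beam points along the heading, and that $z_{\max}>3h$.

### C. Reward Model

The goal is a disc of fixed rational radius $\epsilon_g>0$ around a grid vertex $p_g$. A trial *succeeds* if the robot stops in this disc without having collided. As in [1], an ordinary action earns $-1$, and a correct stop earns $0$ from then on. A collision or a wrong stop earns $-5$. Following the evaluation in [1], a failed trial earns $-1$ at every later step. The discount factor is $\gamma\in(0,1)$.

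**Problem (Rollout Feasibility).** Fix $\mathcal A$, $h$ and $\epsilon_g$, and let $\sigma=0$. Given a map and $p_g$, decide whether a feasible plan leads from the center of the start cell to the goal.

## IV. Background

### A. Counter Machines

A two-counter machine $\mathcal M$ is a finite deterministic program with two counters, both initially zero. It can increment a counter, decrement a positive counter, and branch on whether a counter is zero. Whether such a machine halts is undecidable [20].

### B. The Euclidean Algorithm and Rotations

Fix $A_0,B_0>0$ with irrational ratio, and let $\Lambda=\mathbb ZA_0+\mathbb ZB_0$. Obtain $(A_k,B_k)$ from $(A_{k-1},B_{k-1})$ by subtracting the smaller entry, denoted $g_k$, from the larger. Each pair is a basis of $\Lambda$, and $g_k$ is nonincreasing. Put $s_k=A_k+B_k$, so that $s_{k-1}=s_k+g_k$.

The *type* of $k$ is A or B according to which entry was reduced:

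$$(A_{k-1},B_{k-1})=\begin{cases}(s_k,g_k)&\text{for type A},\\ (g_k,s_k)&\text{for type B}.\end{cases} \tag{2}$$

The type changes infinitely often. Let $k_0<k_1<\cdots$ be the indices $k\ge5$ whose type differs from that of $k-1$, and put $\ell_n=s_{k_n}$. Then $\ell_n$ is strictly decreasing, and

$$g_k=\ell_{n+1}\quad(k_n\le k<k_{n+1}),\qquad\qquad \ell_{n+1}+\ell_{n+2}\le\ell_n. \tag{3}$$

For the first identity, $g_k$ is constant while the type is constant. When the type changes at $k=k_{n+1}$, the entry $g_{k-1}$ has become the larger one, so it equals $s_k$ by (2). The inequality follows because $\ell_{n+1}+\ell_{n+2}=s_{k_{n+1}-1}\le s_{k_n}$.

On the points of $(0,s_k)$ outside $\Lambda$, define

$$R_k(Y)=\begin{cases}Y+A_k,&Y<B_k,\\ Y-B_k,&Y>B_k.\end{cases}$$

This is an irrational rotation modulo $s_k$, so its orbits are dense and aperiodic.

The first return map of $R_k$ to $(0,s_{k+1})$ is $R_{k+1}$. Indeed, $s_{k+1}=\max(A_k,B_k)$, and a point that leaves this interval returns at the next step, with total displacement $A_k-B_k$. By induction, $R_k$ is the first return map of $R_0$ to $(0,s_k)$.

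## V. Limits of Planning with Motion Primitives

### A. Rollout Feasibility

**Theorem 1.** *Let $\mathcal A$ be grid-symmetric and let $\sigma=0$.*

*(a) If $D\subset\mathbb Q^2$, then for every fixed $h$, Rollout Feasibility is decidable in polynomial time.*

*(b) Otherwise, there is $h_0=h_0(\mathcal A,\epsilon_g)>0$ such that for every fixed $h\le h_0$ with $1/h\in\mathbb N$, one can compute from any two-counter machine $\mathcal M$ a map and a goal with the following properties.*

1. *If $\mathcal M$ halts, a feasible plan reaches the interior of the goal from every point of the start cell. For $\mathcal A=\mathcal A_q$, the plan can be chosen strongly feasible.*
2. *If a feasible plan with at most $H$ actions leads from some point of the start cell to within $\epsilon_g+1$ of $p_g$, then $\mathcal M$ halts within $H$ steps.*

*In case (b), Rollout Feasibility is therefore undecidable. For $\mathcal A_q$, this holds under either collision test.*

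The map is a network of thin wires with marked *stations*. The robot's station records an instruction of a program. Its small offset $(x,y)$ from that station holds two registers. A slight misalignment in a wire adds a constant to the offset, and a wall along a wire tests the sign of one coordinate. Appendix B builds this network.

The main difficulty is to count with only these operations. We represent counter values $(\nu_1,\nu_2)$ by

$$(x,y)=(\ell_n+\ell_m+\xi,\ \eta),\qquad n=\nu_1,\quad m=\nu_1+\nu_2+4,\quad 0<\xi,\eta<\ell_{m+1}. \tag{4}$$

The residual $(\xi,\eta)$ is unknown to the program and never changes. Return maps of $R_0$ produce displacements at arbitrarily small scales. Combining them along lines of two different slopes moves $\ell_n$ to $\ell_{n\pm1}$. The same routines, run relative to the point $(\ell_n,0)$, move $\ell_m$.

If the residual is too large for the current scale, the program detects this and rejects. Before the simulation begins, the robot can make the residual as small as it wishes. Appendix A gives the program.

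### B. Partial Observability

Let the initial belief be uniform on the start cell. Write $P(H,\sigma)$ for the supremum, over all policies, of the probability of success within $H$ actions.

**Theorem 2.** *Consider the maps of Theorem 1(b), with the measurement model of Sec. III-B.*

*(a) If $\mathcal M$ halts, then for every $\epsilon>0$ there are $H_0$ and $\sigma_0>0$ such that $P(H_0,\sigma)\ge1-\epsilon$ for all $0\le\sigma\le\sigma_0$.*

*(b) If $\mathcal M$ does not halt within $H$ steps, then*

$$P(H,\sigma)\le C\sigma(H+1)^{|D|+2},$$

*where $C$ does not depend on $\mathcal M$, $H$ or $\sigma$.*

**Corollary 1.** *Under the same assumptions, the following hold.*

1. *For $\sigma=0$, the optimal success probability $\sup_H P(H,0)$ is $0$ or $1$, and no algorithm decides which. The same is true of $\lim_{H\to\infty}P(H,H^{-|D|-3})$.*
2. *For every computable function $F$, there is a map, with $n$ cells say, such that at every sufficiently small noise level some policy succeeds with probability at least $0.99$, but no policy succeeds within $F(n)$ actions with probability above $0.01$.*
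3. *For $\sigma=0$ and any fixed $\gamma$, it is undecidable whether the optimal value exceeds $-1/(1-\gamma)$, the value of turning in place forever.*

Appendix C contains the proofs.

### C. Implications for POMCP++

With the primitives of [1] on a fine grid, every terminating rollout planner misses feasible plans on some maps. This applies to depth limits, to merging nearby poses, and to any heuristic. By Corollary 1, spending more samples or simulations per step cannot give a success guarantee with a computable timeout that is uniform in the noise level. Among grid-symmetric primitive sets, a complete and terminating rollout planner requires a state lattice.

These results have three restrictions. The cell size is a small constant, and we do not claim that the particular resolutions used in [1] are small enough. We do not claim undecidability at a fixed positive noise level. Finally, the results do not rule out additive approximation of the discounted value at fixed $\gamma$, for which a bounded horizon suffices.

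## VI. Conclusion

We have classified noise-free planning with grid-symmetric primitives on fine occupancy grids. Lattice primitives give a polynomial problem, and a single irrational displacement makes it undecidable. The obstruction persists with an uncertain initial position and noisy range measurements.

Two questions remain. One is whether undecidability already holds for $\mathcal A_8$ when a cell is as large as a step. The other is whether the dichotomy extends to vehicles that cannot turn in place.

## Appendix A

In this section we simulate a counter machine by translations. We use the notation of Sec. IV-B.

A *translation program* is a finite deterministic flowchart with real registers $(x,y)$. An instruction does one of the following:

- adds a constant vector in $(\tfrac12\Lambda)^2$ of sup-norm at most $s_0$;
- branches on the sign of one register, getting stuck if it is zero;
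- accepts or rejects.

A program can compare a register with a constant by subtracting, testing, and adding back.

A point is *generic* if neither coordinate lies in $\frac12\Lambda$. Genericity is preserved by every instruction, and we assume it in Lemmas 1–3. The *residue* of $\lambda\in\Lambda$ is its class modulo $200\Lambda$. The finite control can store residues and add them.

For $c\in\{1,2\}$, a *$c$-slide by $\delta$* adds $(-\delta,\delta/c)$. It preserves $u=x+cy$ and adds $\delta$ to $Y=cy$. On a line with fixed $u\in(0,s_0)$, the open positive quadrant is the interval $0<Y<u$. Let $T_c$ be the first return map of $R_0$ to this interval.

A program implements $T_c$ by sliding according to $R_0$, at least once, until $x>0$. It implements $T_c^{-1}$ in the same way with $R_0^{-1}$. In both cases it can record the residue of the total slide.

**Lemma 1.** *Let $k\ge4$, and suppose the control holds the residues of $A_k$ and $B_k$. Suppose $x,y>0$ and $s_{k+1}<x+cy<s_{k-4}$. Let $\delta=aA_k+bB_k$, where $a,b$ are integers with $|a|,|b|\le2$.*

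*There is a routine $\mathrm{Slide}_c(\delta)$, independent of $k$, that accesses the registers only through $T_c^{\pm1}$ and behaves as follows. If $-cy<\delta<x$, it performs the $c$-slide by $\delta$ and reports whether $Y+\delta$ lies in the forward or the backward $R_0$-orbit of $Y$. Otherwise, it reports failure and leaves the registers unchanged.*

*Proof.* For each integer $j$ with $|j|\le64$, the routine applies $T_c^j$ and compares the residue of the slide with that of $\delta$. If they agree, it stops and reports the sign of $j$. Otherwise it applies $T_c^{-j}$. It fails if no $j$ matches.

To see that this is correct, choose $i\in[k-4,k]$ with $s_{i+1}<u\le s_i$. Measure elements of $\Lambda$ by the $\ell^1$-norm of their coordinates in the basis $(A_i,B_i)$. Both $A_k$ and $B_k$ have norm at most $2^4$, so $\delta=a'A_i+b'B_i$ has norm at most $64$.

The map $T_c$ is the first return map of $R_i$ to $(0,u)$. Since $u>s_{i+1}$, it consists of one or two steps of $R_i$. Hence the slide made by $T_c^j$ has norm at most $128$. As $128+64<200$, a matching residue implies that the slide equals $\delta$. In particular, $Y+\delta\in(0,u)$.

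Conversely, suppose $Y+\delta\in(0,u)$. Since $B_i\equiv-A_i$ modulo $s_i$, we have $Y+\delta=R_i^{a'-b'}(Y)$. Thus $Y+\delta=T_c^j(Y)$ for some $|j|\le64$. First return maps preserve the order of an orbit, so the sign of $j$ gives the direction. ∎

We say that a *head is at index $k$ with offset $(\xi,\eta)$* if

$$(x,y)=(s_k+\xi,\eta),\qquad 0<\xi,\eta<g_k,$$

and the control holds the residues of $A_k$ and $B_k$. The head is at *level $n$* if $k=k_n$. By (3), this means $x=\ell_n+\xi$ and $0<\xi,\eta<\ell_{n+1}$.

**Lemma 2.** *There are routines Up and Down, independent of $n\ge0$, with the following properties.*

1. *Up moves a head from level $n+1$ to level $n$.*
2. *Down, started at level $n$, may reject. If it does not, it moves the head to level $n+1$ when $\xi<\ell_{n+2}$. When $\xi>\ell_{n+2}$, it reports "blocked" and leaves the head at level $n$.*
3. *Down does not reject if $\eta$ is below a positive threshold depending only on $n$.*
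4. *Both routines preserve the offset. They access the registers only through $T_1^{\pm1}$ and $T_2^{\pm1}$, on lines with $u<\ell_n+4\ell_{n+1}$.*

*Proof.* We first give three routines for a head at index $k\ge4$. To *try* a slide means to call Lemma 1 and, if the slide succeeds, to undo it.

*Reading the type.* Try $\mathrm{Slide}_1(s_k)$, which succeeds. By (2), type A gives $R_{k-1}(\eta)=\eta+s_k$, and type B gives $R_{k-1}(\eta+s_k)=\eta$. The reported direction therefore determines the type of $k$. It also determines which of $A_k,B_k$ equals $g_k$.

*Stepping up.* Read the type and put $g=g_k$. Apply $\mathrm{Slide}_1(g)$ and then $\mathrm{Slide}_2(-2g)$:

$$(s_k+\xi,\ \eta)\ \to\ (s_k-g+\xi,\ \eta+g)\ \to\ (s_{k-1}+\xi,\ \eta).$$

Update the residues by (2). Since $g_{k-1}\ge g_k$, the head is now at index $k-1$.

*Stepping down.* This has four stages.

1. Try both slides $\mathrm{Slide}_1(\pm(A_k-B_k))$. The positive one always succeeds, and the negative one succeeds exactly when $\eta>|A_k-B_k|$. If both succeed, reject. Otherwise, the control has learned which entry is the smaller one, $g=g_{k+1}$.
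2. Try $\mathrm{Slide}_1(-g)$. It succeeds exactly when $\eta>g$. In that case, reject.
3. Try $\mathrm{Slide}_1(s_k+g)$. It succeeds exactly when $\xi>g$. In that case, report "blocked" and stay at index $k$.
4. Apply $\mathrm{Slide}_2(2g)$ and then $\mathrm{Slide}_1(-g)$, and update the residues. Both slides succeed because $2g<s_k$. The head is now at index $k+1$.

Every line used by these three routines satisfies

$$s_{k+1}<u<s_k+4g_k\le s_{k-4},$$

where the last inequality holds because $g_k$ is nonincreasing. Hence Lemma 1 applies to every call. Note also that stage 4 alone undoes a step up that has just been made.

From an index $k\in[k_n,k_{n+1})$, the head can *retreat* to $k_n$. It steps up until the type changes, which happens at $k_n-1$, and then undoes the last step.

Up makes one step up and then retreats. Down steps down until the type changes. If a step is blocked, Down retreats and reports "blocked".

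By (3), the value of $g$ during Down is $\ell_{n+1}$ at every step except the last, where it is $\ell_{n+2}$. This proves claims 1 and 2. Stages 1 and 2 compare $\eta$ with finitely many positive numbers determined by $n$, which proves claim 3.

For claim 4, every index $k\ge k_n$ has $s_k+4g_k\le\ell_n+4\ell_{n+1}$. At index $k_n-1$, the only new line is used to read the type. It has $u=\ell_n+\ell_{n+1}+\xi+\eta<\ell_n+3\ell_{n+1}$. ∎

The next lemma allows a second head to live inside the offset of the first.

**Lemma 3.** *Let a head be at level $n$ with offset $(x',y)$, where $x'+cy<\ell_{n+1}$. A routine independent of $n$ can apply $T_c^{\pm1}$ to $(x',y)$ and report the residue of the slide, leaving the head at level $n$.*

*Proof.* On the current line $x+cy=u$, the interval $0<Y<x'+cy$ is exactly the part of the quadrant where $x>\ell_n$. Apply $T_c^{\pm1}$ to $(x,y)$ repeatedly, summing the residues, until $x>\ell_n$ again. This is the first return of $R_0^{\pm1}$ to the smaller interval, as required.

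The stopping condition is tested by trying $\mathrm{Slide}_c(\ell_n)$. Lemma 1 applies because $s_{k_n}<u<s_{k_n-1}$. ∎

**Theorem 3.** *Let $A_0/B_0$ be any positive irrational number. From a two-counter machine $\mathcal M$, one can compute a translation program $\Pi$, with constants in a finite set independent of $\mathcal M$, such that:*

1. *If $\mathcal M$ halts, then $\Pi$ accepts every input in some nonempty open set $U\subset(0,s_0)^2$, with $|x|,|y|<2s_0$ throughout.*
2. *If $\Pi$ accepts any input within $H$ instructions, then $\mathcal M$ halts within $H$ steps.*

*Proof.* First consider a generic input $(\xi,\eta)$. The program rejects unless $0<\xi,\eta<\ell_5$. It then adds $\ell_0+\ell_4$ to $x$ and loads the residues for levels $0$ and $4$. This gives the representation (4) with $\nu_1=\nu_2=0$.

In (4), an *outer head* is at level $n$ with offset $(\ell_m+\xi,\eta)$. That offset is itself an *inner head* at level $m$. By (3),

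$$\ell_m<\ell_m+\xi<\ell_{m-1}. \tag{5}$$

We move the outer head by Lemma 2. We move the inner head by Lemma 2, with its calls to $T_c^{\pm1}$ supplied by Lemma 3. An inner move between levels $j$ and $j+1$ is valid whenever $j\ge n+4$, since (3) gives

$$\ell_j+4\ell_{j+1}\le3\ell_j+2\ell_{j+1}\le\ell_{j-3}\le\ell_{n+1}.$$

The counter instructions are implemented as follows. If an inner Down is blocked, the program rejects.

| Instruction | Implementation |
|---|---|
| Increment $\nu_2$ | Inner Down. |
| Decrement $\nu_2$ | Inner Up. |
| Increment $\nu_1$ | Inner Down, then outer Down. |
| Decrement $\nu_1$ | Outer Up, then inner Up. |
| Test $\nu_1=0$ | Test whether $x>\ell_0$. |
| Test $\nu_2=0$ | Call outer Down three times and note whether the third call is blocked. Undo each successful call with Up. |

Every inner move in the table has $j\ge n+4$. The first test is correct because $n\ge1$ implies $x<\ell_n+\ell_{n+1}\le\ell_0$.

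By (5) and Lemma 2, an outer Down from level $n'$ that does not reject succeeds exactly when $n'+2\le m-1$. Since $m=n+\nu_2+4$, this always holds for $n'=n$ and $n'=n+1$. For $n'=n+2$, it holds exactly when $\nu_2>0$. This justifies the second test and the increment of $\nu_1$.

Subroutines are nested to a bounded depth and store bounded data, so $\Pi$ is a finite flowchart. It accepts when $\mathcal M$ halts. On a generic input, it simulates $\mathcal M$ correctly until it accepts or rejects.

If $\mathcal M$ halts, only finitely many levels occur. By Lemma 2, every sufficiently small generic input in the positive quadrant is then accepted. During the return maps, $|x|,|y|<s_0$, and comparisons shift a register by at most $s_0$. This gives the stated bound.

Finally, an accepting run makes finitely many strict tests, so the same run accepts an open set of inputs. This proves claim 1. It also extends claim 2 from generic inputs to all inputs, because generic points are dense. ∎

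## Appendix B

In this section we turn a translation program into a map. Suppose $D\not\subset\mathbb Q^2$. By symmetry, some $d\in D$ has an irrational first coordinate $d_1$. For $\mathcal A_q$, we take $d$ to be the straight step at heading $2\pi/q$ if $q\ge8$, and the arc displacement $(2/\pi,2/\pi)$ if $q=4$.

Let $L=\mathbb Z+2d_1\mathbb Z$, a dense subgroup of $\mathbb R$. Modulo $\mathbb Z^2$, every vector of $L^2$ is a sum of images of $d$ under the symmetries of the square. Fix $\varphi\in L$ that is not congruent modulo $1$ to any coordinate of a vector in $D$. This is possible because $L/\mathbb Z$ is infinite. Let $\rho$ be the largest length of a vector in $D$.

The map is assembled from finitely many *tiles*. Each consists of axis-parallel rays that carry stations at unit spacing.

- A *hub* has one to four rays leaving a common station. Hubs give dead ends, straight runs, bends and junctions.
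- A *jog* has a ray arriving at $0$ in direction $e$, one step to $d'$, and a ray leaving $d'$ in direction $e$. Here $d'$ is an image of $d$ with $\langle d',e\rangle>0$.
- A *crossing* has two unconnected lines, with stations $\mathbb Z\times\{0\}$ and $\{\varphi\}\times(\varphi+\mathbb Z)$.

For a general $\mathcal A$, the *track* of a tile is its set of stations. For $\mathcal A_q$, the track also includes a trace joining each pair of consecutive stations.

**Lemma 4.** *There is $\kappa\in(0,1)$, depending only on $\mathcal A$, with the following property. For each station $p$ of a tile and each $f\in D$, either $p+f$ is a station, on the same line as $p$ if the tile is a crossing, or $p+f$ is at sup-distance at least $\kappa$ from the track.*

*Proof.* The track is closed, and it is periodic far from the center of the tile. Thus the distances in question take finitely many values below $1$. It suffices to show that if $p+f$ is on the track, then it is a permitted station.

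In a crossing, the choice of $\varphi$ prevents a step from one line from landing on the other. This finishes the proof when the track consists only of stations.

For $\mathcal A_q$, the set $D$ consists of unit vectors at even multiples of $\pi/q$ and shorter chords at odd multiples of $\pi/q$. Consider a hub, one line of a crossing, or a jog with $q\ge8$. Every track point within Euclidean distance $1$ of a station lies on a unit segment incident to that station. No chord is parallel to such a segment, and a unit step along it ends at the next station.

It remains to check a jog with $q=4$. By symmetry, take $e=(1,0)$ and $d'=(\beta,\beta)$, where $\beta=2/\pi$. The track is contained in the union of the two rays and the open square $(0,\beta)^2$. The available steps are the unit axis vectors and $(\pm\beta,\pm\beta)$. From a station $(-j,0)$, they reach this union only at neighboring stations of the ray or, when $j=0$, at $d'$. The other ray follows by symmetry about $d'/2$. ∎

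**Construction.** Put $h_0=\min(\kappa/10,\epsilon_g/2)$ and fix $h\le h_0$. Choose positive $A_0,B_0\in2L$ with irrational ratio and $s_0\le h/2$. Let $\Pi$ be the program of Theorem 3, with a single accepting instruction. Each of its translations lies in $L^2$ and has sup-norm at most $h/2$.

*The graph.* View $\Pi$ as a directed graph whose edges carry translations or strict sign conditions. Add an *entry node*, joined to the first instruction by a zero translation. Give the entry node four loops, with translations $(A_0,0)$, $(B_0,0)$, $(0,A_0)$ and $(0,B_0)$.

*The drawing.* Draw each node as a tree of axis-parallel segments and each edge as an axis-parallel path, allowing only proper crossings. Give the entry node a dead end at the origin, with its wire leaving to the east. Give the accepting node a dead end, which will be $p_g$.

Mark a *gate* on each edge. It lies on a vertical run if the edge tests $x$, and on a horizontal run otherwise. Call the junctions, dead ends, crossings and gates *anchors*. Add meanders so that every section between consecutive anchors has runs in all four directions. Then scale the drawing by a large integer.

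*The stations.* Near the anchors, place the stations at integer points, with two exceptions. The vertical line of a crossing uses points of $(\varphi,\varphi)+\mathbb Z^2$. Beyond the gate of a translation $t$, the stations are shifted by $-t$. Thus the two stations adjacent to this gate differ by $e-t$, where $e$ is the direction of the wire. For $\mathcal A_q$, the track joins them by a segment.

The positions prescribed at the two ends of a section differ by a vector of $L^2$. Write this vector modulo $\mathbb Z^2$ as a sum of images of $d$, and insert one jog for each summand in a suitably directed run. Then adjust horizontal and vertical run lengths by integers so that the ends match.

The number of jogs is independent of the scale, so the wires stay within a bounded distance of the drawing. At a large enough scale, all anchors, bends and jogs are more than $10(\rho+\epsilon_g)$ apart, as are runs that do not meet at one of them. Within distance $\rho+1$ of each station, the network then agrees with a single tile, apart from the shift at a translation gate.

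*The cells.* Declare a cell free if its sup-distance from the track is less than $2h$. The resulting free space contains the open $2h$-neighborhood of the track and lies in its $3h$-neighborhood.

At a test gate, the wire lies on a grid line. Along the stretch within distance $\rho+2$ of the gate, occupy the cells on the side that violates the test.

Only finitely many translations occur, independently of $\mathcal M$. We can therefore fix finitely many jog sequences in advance. The map is assembled from integer translates of finitely many fixed bitmaps, and so is computable from $\mathcal M$.

**Lemma 5.** *If $\mathcal M$ halts, the map has property 1 of Theorem 1(b).*

*Proof.* Write the robot's position as a station plus an offset $r$. Initially, the station is the origin and $r\in[0,h]^2$. The robot can follow any wire in either direction, since a reversed trace is the trace of the mirrored primitive after a half turn. Following a wire preserves $r$, except that crossing a translation gate adds $t$ in the forward direction and $-t$ in the backward direction.

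Using the entry loops, adjust one coordinate at a time. Subtract $B_0$ when the coordinate is at least $B_0$, and add $A_0$ otherwise. The coordinate stays in $[0,h]$, enters $[0,s_0)$, and then follows a dense rotation orbit. Hence the robot can bring $r$ into the open set $U$ of Theorem 3.

The robot now follows the accepting run of $\Pi$. Throughout, $\|r\|_\infty\le h$, and $r$ satisfies the condition of each test gate that the robot passes. All its positions are therefore free. For $\mathcal A_q$, its traces remain within sup-distance $h$ of the track and on the free side of those gates, so they are free too. It ends within $\sqrt2h<\epsilon_g$ of $p_g$. ∎

**Lemma 6.** *The map has property 2 of Theorem 1(b).*

*Proof.* Along a feasible plan, we inductively write the position as $p+r$, where $p$ is a station and $\|r\|_\infty\le4h$. This holds at the start.

Suppose the robot moves by $f\in D$. The new position is free, so $p+f$ is within sup-distance $7h$ of the track. Undoing the shift at a nearby translation gate increases this distance by at most $h$. Since $8h<\kappa$, Lemma 4 gives a station $p'$ connected to $p$ within the local tile, and one of two cases holds.

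- No translation gate lies between them. Then $p+f=p'$, and the offset is unchanged.
- A translation gate lies between them. Then $p+f=p'\pm t$, and the offset becomes $r\pm t$, according to the direction of travel.

We check the bound on the offset in the second case. If this move reverses the most recent passage through a translation gate, it restores an earlier offset. Otherwise, the robot has traversed a whole section with its current offset. It has then stood well inside both a horizontal run and a vertical run. These positions were free, so $\|r\|_\infty\le3h$, and the new offset has norm at most $3.5h$. This completes the induction.

A move across a test gate begins at a station within $\rho$ of that gate. The occupied cells there force $r$ to satisfy the strict sign condition.

Cut the network at its gates, so that each piece corresponds to one node. The pairs (node, offset) form a walk of length at most $H$ in the configuration graph, with edges followed in either direction. A plan that ends within $\epsilon_g+1$ of $p_g$ ends at the accepting node. After its last visit to the entry node, the walk starts at the first instruction of $\Pi$ and uses only edges of $\Pi$.

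Every configuration of $\Pi$ has at most one successor, and accepting configurations have none. Hence, if one end of an edge leads to acceptance in $j$ instructions, the other end does so in $j\pm1$ instructions. Applying this backward along the walk shows that $\Pi$ accepts some input within $H$ instructions. Theorem 3 finishes the proof. ∎

*Proof of Theorem 1.* Lemmas 5 and 6 prove (b). For (a), let $N$ be a common denominator of the coordinates in $D$. All reachable positions lie in one translate of $\frac1N\mathbb Z^2$. The number of reachable poses is thus at most a constant times the number of cells, and breadth-first search decides the problem. ∎

## Appendix C

In this section we add an uncertain start, noisy measurements and noisy actuation.

*Proof of Theorem 2(a).* For a fixed noise-free plan, consider the initial positions from which it is feasible and ends in the interior of the goal. This set is open. By Theorem 1, such sets cover the compact start cell. Hence there are finitely many plans and a number $\delta>0$ with the following property: for each point $\hat p$ of the cell, one of these plans succeeds from every point of the cell within $\delta$ of $\hat p$.

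The dead end at the origin has walls at $x=-2h$ and $y=-2h$. From a point $(x,y)$ of the start cell, the true ranges to the west and south are $x+2h$ and $y+2h$. Both lie in $[2h,3h]$.

The law of a reading is continuous in total variation as a function of $z^*\in(0,z_{\max})$. It also determines $z^*$. If the exponential component has positive weight, $z^*$ is the only jump of the density in $(0,z_{\max})$. Otherwise, it is the mode of that density. By the Glivenko–Cantelli theorem and compactness, choosing the range in $[2h,3h]$ whose distribution function is closest to the empirical one gives a consistent estimator.

Consider the policy that makes $n$ full turns in place, estimates its position from the west and south readings, executes the corresponding plan, and stops. For $\sigma=0$ and large $n$, it succeeds with probability at least $1-\epsilon/2$. Fix such an $n$. The policy then uses a bounded number $H_0$ of actions.

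Now fix an initial position and let $\sigma\to0$. The poses during the turns converge in probability to the noise-free poses. The two walls are flat near the points where the beam meets them, so the joint law of the readings used converges in total variation. Each of the finitely many plans that is feasible and ends inside the goal without noise succeeds with probability tending to one. Dominated convergence over the initial position completes the proof. ∎

*Proof of Theorem 2(b).* Run any policy, and compare its trajectory with the noise-free trajectory that has the same initial position $p_0$ and the same realized actions. Generate the actuation noise from independent standard Gaussians, two per step. Let $S$ be the sum of their absolute values over $H$ steps. Then $S$ is independent of $p_0$, and $\mathbb ES\le2H$.

The heading error is always at most a constant times $\sigma S$. By (1), so is the error in each position increment. The two positions therefore always differ by at most

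$$\Delta=C_1\sigma HS,$$

where $C_1$ depends only on the primitives and the noise constants.

Whatever actions are chosen, the noise-free positions lie in $p_0+\Gamma_H$, where $\Gamma_H$ is the set of sums of at most $H$ vectors of $D$. Since addition commutes, $|\Gamma_H|\le(H+1)^{|D|}$.

The point $p_0$ is uniform on a cell. For each $w\in\Gamma_H$, the probability that $p_0+w$ is within $\Delta$ of a grid line is therefore at most $4\,\mathbb E\Delta/h$. The probability that this happens for some $w$ is at most $C\sigma(H+1)^{|D|+2}$.

Outside this event, the two trajectories are in the interior of the same cell after each action. A successful trial would then give a feasible noise-free plan that ends within $\epsilon_g+1$ of $p_g$. Theorem 1(b) excludes this. ∎

*Proof of Corollary 1.* By Theorem 2, both quantities in claim 1 equal $1$ if $\mathcal M$ halts and $0$ otherwise.

For claim 2, some halting machine runs for more than $F(n)$ steps, where $n$ is the number of cells in its map. Otherwise, halting could be decided by simulating $F(n)$ steps. Apply both parts of Theorem 2 to this machine, with $\sigma$ sufficiently small.

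For claim 3, measure the return relative to $-1/(1-\gamma)$. Success at time $j$ gains $\gamma^j/(1-\gamma)$, and failure at time $j$ loses $4\gamma^j$. If $\mathcal M$ does not halt, success is impossible and no policy gains.

If $\mathcal M$ halts, use the policy from the proof of Theorem 2(a), with failure probability at most $\epsilon$. Its first $qn$ actions are safe when $\sigma=0$. Its remaining actions number at most some $L_0$, which is independent of $\epsilon$. The expected gain is at least

$$\gamma^{qn}\left(\frac{(1-\epsilon)\gamma^{L_0}}{1-\gamma}-4\epsilon\right),$$

which is positive for small $\epsilon$. ∎
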